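\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cp}{c_{\mathrm{p}}}
\newcommand{\cd}{c_{\mathrm{d}}}

\begin{document}

\title{A Short Safety Proof for Unknown Sampled-Data Systems under
Corrected Control Barrier Function Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A digital controller must keep its plant safe between measurements, often
without a model. For Lipschitz control-affine systems with compact safe and
input sets, Niu, Zhang, and Clark proposed a data-based control barrier
function (CBF) program and stated that its solution is safe for one sampling
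period. In this paper, we give a two-step proof of this guarantee, with one
constant corrected to the value that their own estimates produce. We show
that the program is feasible only at states from which the boundary of the
safe set cannot be reached in less than one period. The proof needs no
estimate of the dynamics from data, no Gr\"onwall inequality, and no barrier
invariance theorem. A correction is necessary, since the statement as printed
fails for a scalar system. We also prove the printed statement whenever the
sampling period times the Lipschitz constant of the class $\mathcal K$
function is at most $1/2$. Like the original, all guarantees are conditional
on feasibility of the program.
\end{abstract}

\section{Introduction}

Safety of a controlled plant is commonly expressed by requiring its state to
remain in a prescribed set. Control barrier functions (CBFs) turn this
requirement into an inequality on the input~\cite{ames}. Two obstacles arise in
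applying it. The input of a digital controller is frozen between sampling
times, and the dynamics that appear in the inequality may be unknown.

Niu, Zhang, and Clark~\cite{nzc} treat both obstacles by tightening the CBF
inequality with a margin computed from Lipschitz constants and recorded data.
Their main result, \cite[Thm.~2]{nzc}, states that a solution of the tightened
program is safe until the next sampling time. Their argument bounds the
variation of the CBF inequality over a period, bounds the reachable states,
encloses the unknown velocity in a box, and then invokes the continuous-time
invariance theorem. It uses four lemmas, three propositions, and an
intermediate theorem.

In this paper, we read the constraint as a condition on the state. Its margin
exceeds its derivative term, so the constraint can hold only if the barrier
value is already too large to be lost in less than one period. Under the
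assumptions of~\cite{nzc}, we make the following contributions.
\begin{itemize}
\item We prove the safety theorem in two steps (Theorem~\ref{thm:main}), with
the margin constant that the estimates of~\cite{nzc} yield. The proof also
allows a smaller constant. It shows that, whenever the program is feasible,
every admissible input is safe for that period.
\item The constant printed in~\cite{nzc} lacks a factor. We show by example
that the theorem is false with that constant, so the literal statement cannot
be proved. We also show that our lower bound on the constant cannot be reduced
by any fixed factor.
\item We prove the literal statement under any one of three additional
conditions (Theorem~\ref{thm:printed}). One of them only requires the sampling
period to be short.
\end{itemize}

Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and
background. Section~\ref{sec:form} states the program and the two constants.
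Section~\ref{sec:sol} contains the proofs, Section~\ref{sec:case} the
counterexample, and Section~\ref{sec:concl} our conclusions.

\section{Related Work}\label{sec:related}

The margin in~\cite{nzc} builds on that of Shaw Cortez et al.~\cite{cortez}.
For known dynamics, Breeden, Garg, and Panagou~\cite{breeden} reduce the latter
margin by replacing an exponential displacement bound with speed times elapsed
time \cite[Lemma~3, Cor.~1]{breeden}. They also quantify how a margin shrinks
the usable part of the safe set. Their proof of that corollary assumes
Lipschitz Lie derivatives and passes through the continuous-time CBF
inequality. We use the same linear displacement bound, but need neither of
these.

Another approach keeps the sampled states inside a shrunken safe set. Kaynama,
Gillula, and Tomlin \cite[Lemma~1]{kaynama} observe, for linear systems, that
it suffices to stay at a distance of maximal speed times sampling period from
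the unsafe set. The second step of our proof is this known argument, expressed
through the barrier value. Our contribution is the observation that the
constraints of~\cite{nzc} already force a clearance of this kind.

Error bounds for difference quotients of unknown Lipschitz systems appear
in~\cite{ornik} and \cite[Lemma~3]{nzc}, and in integral form in
\cite[Lemma~2]{mesbah}. The Appendix proves a bound of this type by the same
averaging idea. It is used only for the last case of
Theorem~\ref{thm:printed}.

\section{Preliminary Background}\label{sec:prelim}

\subsection{Control Barrier Function}

We work with the system
\begin{equation}\label{eq:sys}
\dot x_t=F(x_t,u_t):=f(x_t)+g(x_t)u_t,
\end{equation}
whose trajectories evolve in $\X\subseteq\mathbb R^n$ under inputs from
$\U\subseteq\mathbb R^m$. A $C^1$ function $h$ defines the safe set
$\C=\{x\in\X:h(x)\ge0\}$. Throughout, $\alpha$ is an extended class
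$\mathcal K$ function, that is, it is continuous and strictly increasing with
$\alpha(0)=0$. One calls $h$ a zeroing CBF~\cite{ames} if, for such a locally
Lipschitz $\alpha$,
\[
\sup_{u\in\U}\frac{\partial h(x)}{\partial x}F(x,u)+\alpha(h(x))\ge0
\quad\text{for all }x\in\X .
\]
Our proofs do not require this property.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and
$\one$ for the all-ones vector in $\mathbb R^n$. A relation containing $\pm$ is
imposed for both signs. Equation and theorem numbers of~\cite{nzc} refer to
the arXiv version.

\section{Problem Formulation}\label{sec:form}

The functions $f$ and $g$ are unknown. The state is measured every
$\Delta t>0$ time units, and the input is held between measurements. We
consider an arbitrary period $[z\Delta t,(z+1)\Delta t]$ and shift time so that
it becomes $[0,\Delta t]$. Thus $x_0$ is the current measurement. The following
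hypotheses are those of~\cite{nzc}, except that $\U$ need not be convex.

\begin{assumption}\label{as:lip}
On $\X$, the entries $f_j$ and $g_{j,s}$ have Lipschitz constants $L_{f_j}$
and $L_{g_{j,s}}$. The functions $h$ and $\alpha$ have Lipschitz constants
$L_h,L_\alpha>0$, with $\|\partial h/\partial x\|\le L_h$.
\end{assumption}

\begin{assumption}\label{as:cpt}
The sets $\C$ and $\U$ are compact.
\end{assumption}

Let $\ell>0$ be any Lipschitz constant of $\alpha\circ h$ on $\C$. The choice
$\ell=L_\alpha L_h$ is always available. Define
\begin{gather*}
\theta(u)=\Big(\sum_{j}\big(L_{f_j}+\sum_{s}L_{g_{j,s}}|u_s|\big)^2\Big)^{1/2},
\quad \Theta=\max_{u\in\U}\theta(u),\\
\beta=\max_{x\in\C,\,u\in\U}\|F(x,u)\|,\qquad
\rho(t)=\frac{e^{\Theta t}-1}{\Theta}\ge t,
\end{gather*}
with $\rho(t)=t$ if $\Theta=0$. We take $\beta>0$, since otherwise no state in
$\C$ ever moves.

A data sample consists of a state $y\in\C$, an input $\bar u\in\U$, and the
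state $y'$ reached from $y$ by holding $\bar u$ for a time $T>0$. Given any
such sample, set
\begin{align*}
v&=(y'-y)/T,\\
w(u)&=\theta(\bar u)\big(\|x_0-y\|+\sqrt n\,\beta\rho(T)\big)\\
&\qquad+\max_{x\in\C}\|g(x)\|\,\|u-\bar u\|,\\
M(u)&=\max\{\|v+w(u)\one\|,\ \|v-w(u)\one\|\}.
\end{align*}
For a constant $c$ and a positive definite matrix $R(x_0)$, the program
\cite[Eq.~(28)]{nzc} is
\begin{subequations}\label{eq:prog}
\begin{align}
\min_{u\in\U}\ &u^\top R(x_0)u\\
\text{s.t. }\ &\frac{\partial h(x_0)}{\partial x}\big(v\pm w(u)\one\big)
+\alpha(h(x_0))\nonumber\\
&\hspace{8em}\ge c+2L_hM(u).\label{eq:con}
\end{align}
\end{subequations}

Two values of $c$ must be distinguished. The value \emph{printed} in
\cite[Eq.~(24)]{nzc} is
\begin{equation}\label{eq:cp}
\cp=(L_h\Theta\beta+L_\alpha)\,\rho(\Delta t).
\end{equation}
It is meant to result from substituting the bound
$\|x_t-x_0\|\le\beta\rho(\Delta t)$ of \cite[Prop.~1]{nzc} into the term
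$(L_h\Theta+L_\alpha)\|x_t-x_0\|$ of \cite[Lemma~2]{nzc}. In that lemma,
$L_\alpha$ is used as a Lipschitz constant of $\alpha\circ h$
\cite[Eq.~(11)]{nzc}, that is, as $\ell$. The substitution actually gives the
\emph{derived} value
\begin{equation}\label{eq:cd}
\cd=(L_h\Theta+\ell)\,\beta\,\rho(\Delta t).
\end{equation}
Hence \eqref{eq:cp} has $L_\alpha$ where $\ell\beta$ belongs. This comparison
only identifies the intended statement. No result of~\cite{nzc} is used below.

\begin{problem}
Find conditions on $c$ under which a solution of \eqref{eq:prog}, held for one
sampling period, keeps the state in $\C$.
\end{problem}

\section{Solution Approach}\label{sec:sol}

We first prove the safety theorem for a range of constants that includes
$\cd$. We then examine what remains true for $\cp$.

\subsection{Safety Guarantee}

The following result is \cite[Thm.~2]{nzc} with the corrected constant, in a
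stronger form.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:lip} and~\ref{as:cpt} hold and
\begin{equation}\label{eq:thr}
c\ge\ell\beta\Delta t,
\end{equation}
as is the case for $c=\cd$. Let $u^*$ be feasible for \eqref{eq:prog}. If
$u^*$, or any other input in $\U$, is held from $x_0$, then $x_t\in\C$ for all
$t\in[0,\Delta t]$.
\end{theorem}

\begin{proof}
By the Cauchy--Schwarz inequality, the first term of \eqref{eq:con} is at most
$L_hM(u^*)$. Therefore
\begin{equation}\label{eq:clear}
\alpha(h(x_0))\ge c+L_hM(u^*)\ge c>0,
\end{equation}
and so $h(x_0)>0$.

The state can leave $\C$ only after $h(x_t)$ vanishes. Let $\tau$ be the first
time at which it does, if there is one. On $[0,\tau]$ the state lies in $\C$,
so its speed is at most $\beta$. Since $\alpha(h(x_\tau))=0$,
\begin{equation}\label{eq:exit}
c\le\alpha(h(x_0))-\alpha(h(x_\tau))\le\ell\|x_0-x_\tau\|\le\ell\beta\tau .
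\end{equation}
Comparing with \eqref{eq:thr} gives $\tau\ge\Delta t$.
\end{proof}

This is the whole proof. Applied period by period, it gives safety for all
time, provided that \eqref{eq:prog} is feasible at every sampling time.

\begin{remark}
The values of $v$ and $w$ play no role above. In particular, we avoid the step
of \cite[Thm.~1]{nzc} that bounds the norm on the box $v+w[-1,1]^n$ by its
values at the two corners $v\pm w\one$. That step is not valid for $n\ge2$.
For $v=(1,-1)^\top$ and $w=1$, both corners have norm $2$, while the box
contains $(2,-2)^\top$.
\end{remark}

\begin{remark}
By \eqref{eq:clear}, the program is infeasible wherever $\alpha(h(x_0))<c$,
and hence on and near the set $\{h=0\}$. Neither Theorem~\ref{thm:main} nor
\cite[Thm.~2]{nzc} asserts that feasibility persists from one period to the
next.
\end{remark}

\subsection{Sufficient Conditions for the Printed Constant}

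The next result keeps every constant of~\cite{nzc} unchanged. Some additional
condition is unavoidable, as Section~\ref{sec:case} shows.

\begin{theorem}\label{thm:printed}
Suppose Assumptions~\ref{as:lip} and~\ref{as:cpt} hold, $c=\cp$, and at least
one of the following is true:
\[
\text{(a) }L_h\beta\le1,\qquad
\text{(b) }L_\alpha\le\Theta,\qquad
\text{(c) }L_\alpha\Delta t\le\tfrac12 .
\]
If $u^*$ is feasible for \eqref{eq:prog} and is held from $x_0$, then
$x_t\in\C$ for all $t\in[0,\Delta t]$.
\end{theorem}

\begin{proof}
Take $\ell=L_\alpha L_h$. Under (a) or (b) we have
$\ell\beta\le L_h\Theta\beta+L_\alpha$. Thus $\cp$ satisfies \eqref{eq:thr},
and Theorem~\ref{thm:main} applies.

Assume (c), and write $w=w(u^*)$ and $M=M(u^*)$. Inequality \eqref{eq:clear}
still holds because $\cp>0$, so $h(x_0)>0$. The vectors $v$ and $w\one$ are
the half-sum and half-difference of $v\pm w\one$, so $\|v\|\le M$ and
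$w\le M$. Proposition~\ref{prop:data} in the Appendix then gives
$\|F(x_0,u^*)\|\le2M$.

Suppose $h(x_t)$ first vanishes at a time $\tau\le\Delta t$. On $[0,\tau]$ we
have $\|x_t-x_0\|\le\beta\Delta t$, so by \eqref{eq:Flip} the speed is at most
$2M+\Theta\beta\Delta t$. Consequently,
\begin{subequations}
\begin{align}
\cp+L_hM&\le L_\alpha L_h\,\tau\,(2M+\Theta\beta\Delta t)\label{eq:c1}\\
&\le L_hM+\tfrac12L_h\Theta\beta\Delta t\label{eq:c2}\\
&\le L_hM+\tfrac12\cp,\label{eq:c3}
\end{align}
\end{subequations}
where \eqref{eq:c1} follows from \eqref{eq:clear} as in \eqref{eq:exit},
\eqref{eq:c2} from (c), and \eqref{eq:c3} from \eqref{eq:cp}. This contradicts
$\cp>0$.
\end{proof}

\section{Numerical Case Study}\label{sec:case}

We now show that \cite[Thm.~2]{nzc} is false as printed. Consider
\begin{gather*}
\dot x=x+u,\qquad \X=(-2,2),\qquad \U=[-3,3],\\
h(x)=\cos x,\qquad \alpha(s)=\max\{s,1000s\}.
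\end{gather*}
Here $\C=[-\pi/2,\pi/2]$, $\Theta=L_h=1$, and $\beta=3+\pi/2<5$. Both $\alpha$
and $\alpha\circ h$ have Lipschitz constant $1000$, so the example does not
depend on which of the two $L_\alpha$ denotes. Moreover, $h$ is a zeroing CBF.
Indeed, $u=-3\operatorname{sgn}x$ gives $\dot h\ge|\sin x|$, and
$|\sin x|\ge|\cos x|=-\alpha(h(x))$ on $\X\setminus\C$.

Let $\Delta t=\ln1.1$, so that $\rho(\Delta t)=0.1$. Use the data sample
$y=\bar u=y'=0$ with $T=\Delta t$, and let $x_0=1.45$, where $h(x_0)>0.12$.
Then $v=0$ and
\[
M(0)=w(0)=1.45+0.1\beta<2 .
\]
At $u=0$, the left-hand side of \eqref{eq:con} exceeds $120-2=118$ for both
signs. With $c=\cp$, the right-hand side is
\[
0.1(\beta+1000)+2M(0)<105 .
\]
Hence $u^*=0$ is feasible, and it is the unique minimizer. The resulting
trajectory $x_t=1.45e^t$ has $x_{\Delta t}=1.595>\pi/2$, so it leaves $\C$
before the period ends. In contrast, $\cd>450$, and by \eqref{eq:clear} the
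corrected program is infeasible at this state.

The same plant shows that \eqref{eq:thr} cannot be replaced by
$c\ge\lambda\ell\beta\Delta t$ for any fixed $\lambda\in(0,1)$. Replace $1000$
by a slope $\ell\ge1$ and take $\U=[-\varepsilon,\varepsilon]$, so that
$\beta=\pi/2+\varepsilon$. Fix $\mu\in(\lambda,1)$, and set
$c=\lambda\ell\beta\Delta t$ and $x_0=\pi/2-\mu\beta\Delta t$. For small
$\varepsilon$ and $\Delta t$,
\[
h(x_0)=\sin(\mu\beta\Delta t)>\lambda\beta\Delta t
\quad\text{and}\quad x_0>\mu\beta .
\]
The first inequality makes $u=0$ feasible, and hence optimal, once $\ell$ is
large, because $w(0)$ does not depend on $\ell$. The second gives
$x_0e^{\Delta t}>x_0+\mu\beta\Delta t=\pi/2$, so this input is unsafe.

\section{Conclusion}\label{sec:concl}

We proved the safety theorem of~\cite{nzc}, with its margin constant
corrected, from the Cauchy--Schwarz inequality and a speed bound. The proof
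shows that the guarantee comes from feasibility of the program alone. We gave
a counterexample to the printed statement and three conditions under each of
which it holds. Finding conditions that keep the program feasible over
successive periods is a separate question, which we have not addressed.

\begin{thebibliography}{9}

\bibitem{ames}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function
based quadratic programs for safety critical systems,'' \emph{IEEE Trans.
Autom. Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

\bibitem{nzc}
L.~Niu, H.~Zhang, and A.~Clark, ``Safety-critical control synthesis for
unknown sampled-data systems via control barrier functions,'' in \emph{Proc.
IEEE Conf. Decision and Control}, 2021, arXiv:2109.13415.

\bibitem{cortez}
W.~Shaw Cortez, D.~Oetomo, C.~Manzie, and P.~Choong, ``Control barrier
functions for mechanical systems: Theory and application to robotic
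grasping,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~29, no.~2,
pp.~530--545, 2021.

\bibitem{breeden}
J.~Breeden, K.~Garg, and D.~Panagou, ``Control barrier functions in
sampled-data systems,'' arXiv:2103.03677, 2021.

\bibitem{kaynama}
S.~Kaynama, J.~H. Gillula, and C.~J. Tomlin, ``A sampling-based approach to
scalable constraint satisfaction in linear sampled-data systems---Part~I:
Computation,'' arXiv:1405.2363, 2014.

\bibitem{ornik}
M.~Ornik, A.~Israel, and U.~Topcu, ``Control-oriented learning on the fly,''
arXiv:1709.04889, 2017.

\bibitem{mesbah}
A.~Mesbah and C.~K. Verginis, ``Differential-inclusion-robust control barrier
functions for safe control with on-the-fly learning,'' arXiv:2612.28358, 2026.

\end{thebibliography}

\appendix

The following estimate is needed only for case (c) of
Theorem~\ref{thm:printed}.

\begin{proposition}\label{prop:data}
Under Assumptions~\ref{as:lip} and~\ref{as:cpt}, if $x_0\in\C$ and $u\in\U$,
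then $\|F(x_0,u)-v\|\le w(u)$.
\end{proposition}

\begin{proof}
The $j$-th entry of $F(\cdot,u)$ has Lipschitz constant
$L_{f_j}+\sum_sL_{g_{j,s}}|u_s|$. Summing squares gives
\begin{equation}\label{eq:Flip}
\|F(x,u)-F(x',u)\|\le\theta(u)\|x-x'\|
\end{equation}
for all $x,x'\in\X$ and $u\in\U$. Let $y_t$, $t\in[0,T]$, be the data
trajectory from $y$ to $y'$. Since $y\in\C$, the function
$D(t)=\int_0^t\|\dot y_r\|\,dr$ satisfies
$D'\le\beta+\Theta\|y_t-y\|\le\beta+\Theta D$. Multiplying by $e^{-\Theta t}$
and integrating yields $\|y_t-y\|\le D(t)\le\beta\rho(T)$. Hence, for every
$t\in[0,T]$,
\begin{align*}
&\|F(x_0,u)-F(y_t,\bar u)\|\\
&\quad\le\|g(x_0)\|\,\|u-\bar u\|
+\theta(\bar u)\big(\|x_0-y\|+\beta\rho(T)\big)\\
&\quad\le w(u).
\end{align*}
Averaging over $t$ completes the proof, because
$v=\frac1T\int_0^TF(y_t,\bar u)\,dt$.
\end{proof}

\end{document}
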